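# Computational Guarantees for Sparse Deep Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse deep networks can be learned from very few samples relative to the input dimension, but the known guarantees of this type concern global optima of nonconvex programs. We show that a convex program suffices. Connection- and node-sparse ReLU networks of any width and depth, without biases, with $d$ inputs and norm $B$, can be learned to accuracy $\epsilon$ from $\exp(\mathrm{poly}(B/\epsilon))\log d$ samples in time linear in the size of the data. The result is an oracle inequality with leading constant one. It allows for noise, for Gaussian inputs with any unknown correlation structure, and for many non-Gaussian inputs. Lower bounds in the statistical-query model show that an exponential factor is unavoidable and that tractability is lost if sparsity is replaced by weight decay. In this sense, sparsity has a computational benefit in addition to its statistical one.

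**Keywords:** Sparsity, Oracle Inequalities, High-Dimensionality, Fixed-Parameter Tractability

## I. Introduction

Sparsity makes deep learning statistically possible when there are far more inputs than samples. Lederer (2022) establishes this for least-squares estimators whose regularizers favor few connections or few nodes. His bounds depend on the input dimension $d$ only through logarithms and the scale of the inputs. Related norm-based theories include Neyshabur et al. (2015), Golowich et al. (2018), Taheri et al. (2021), and Nakhleh and Nowak (2026). These theories do not say how to find a good network, and Lederer (2022) names the restriction to global optima as the first limitation of his results. The obvious remedy, a search through all small sets of inputs, takes time $d^{\mathrm{poly}(B/\epsilon)}$ for norm $B$ and accuracy $\epsilon$.

Two lines of research provide algorithms for deep networks whose running time is a fixed polynomial in $d$. The first uses kernels (Zhang et al., 2016; Goel et al., 2017). It needs constant depth and inputs of bounded Euclidean norm, whereas standardized inputs have norm of order $\sqrt d$. The second exploits the homogeneity of ReLU networks without biases. Chen et al. (2021) learn such networks with a number of samples that is linear in $d$ and exponential in the network's size. Diakonikolas et al. (2025) replace the size by the rank of the first layer. Both results assume standard Gaussian inputs, and neither covers arbitrarily wide first layers or sample sizes $n\ll d$.

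The goal of this paper is an efficient estimator for the entire classes of connection- and node-sparse networks. We do not fit the network's weights. We instead learn a weighted $\ell_1$-distance with respect to which the network is Lipschitz, which is a convex problem over the simplex. We find that

$$
n=\exp\bigl(c\kappa^2(B/\epsilon)^8\bigr)\log(2d)\ \text{ samples}\qquad\text{and}\qquad O(nd)\ \text{ operations}
$$

suffice, where $c$ is a numerical constant and $\kappa$ describes the tails of the inputs. Width, depth, rank, and the conditioning of the design play no role. To our knowledge, this is the first guarantee for these classes that combines logarithmically many samples with a running time whose exponent in $d$ is fixed.

We also delimit the phenomenon. Tractability persists under every Schatten-$p$ constraint on the first layer with $p<2$. In the statistical-query model, it fails at $p=2$, which corresponds to weight decay.

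*Outline of the paper.* Section II specifies the networks, the inputs, and the estimator. Section III states the guarantees, and Section IV the lower bounds. Section V compares the results with earlier ones and lists their limitations. All proofs are in the Appendix.

## II. Sparse Networks and a Convex Estimator

We observe independent copies $(y_1,x_1),\dots,(y_n,x_n)$ of a pair $(y,x)\in\mathbb R\times\mathbb R^d$ with
$$
y=g_*(x)+u .
$$
Throughout, $B>0$ is a known bound on the scale of the problem. The noise $u$ is independent of $x$ and satisfies $Ee^{tu}\le e^{B^2t^2/2}$ for all $t\in\mathbb R$. For functions, we write $\|g\|:=(Eg(x)^2)^{1/2}$. The letter $c$ denotes numerical constants that may change between occurrences.

As in Lederer (2022), the networks have the form
$$
g(x)=\Theta^lf^l\bigl(\Theta^{l-1}\cdots f^1(\Theta^0x)\bigr).
$$
The depth $l\ge1$ and the widths are arbitrary. The activations $f^j$ are $1$-Lipschitz for the Euclidean norm and nonnegative homogeneous: $f^j(tv)=tf^j(v)$ for $t\ge0$. Examples are ReLU, leaky ReLU, and sorting.

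Let $|||\cdot|||_1$ be the entrywise $\ell_1$-norm, $|||\cdot|||_{2,1}$ the sum of the Euclidean norms of the columns, and $|||\cdot|||_F$ the Frobenius norm. For each of these norms, set
$$
\mathcal G_\bullet:=\Bigl\{g:\ \max_{j<l}|||\Theta^j|||_\bullet\le1,\ |||\Theta^l|||_\bullet\le B\Bigr\}.
$$
The classes $\mathcal G_1\subset\mathcal G_{2,1}\subset\mathcal G_F$ correspond to *connection sparsity*, *node sparsity*, and *weight decay*.

We assume that $x=Az$ for a matrix $A\in\mathbb R^{d\times d'}$ whose rows $a_1,\dots,a_d$ have Euclidean norm at most one, and for a random vector $z$ such that, for all $h\in\mathbb R^{d'}$,
$$
E\langle h,z\rangle^2\le\|h\|_2^2,\qquad E\langle h,z\rangle^4\le\kappa\|h\|_2^4,\qquad \mathrm{KL}(z+h\,\|\,z)\le\kappa\|h\|_2^2 .\tag{1}
$$
Here KL is the Kullback–Leibler divergence between the laws, and $\kappa$ is a known positive integer. Neither $A$ nor the law of $z$ is known. The last inequality says that the tails are not too light. Three examples follow.

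* Every centered Gaussian vector with variances at most one satisfies (1) with $\kappa=3$, even if its covariance is singular.
* The last inequality holds if $z$ has a density $e^{-U}$ with $\nabla^2U\preceq\kappa I$, because the divergences for $h$ and $-h$ add up to $E[U(z+h)+U(z-h)-2U(z)]$. Hence, (1) covers vectors $z$ with independent standardized logistic entries, or Student entries with more than four degrees of freedom.
* By data processing, the last inequality holds with $\kappa\geq1/(2\varsigma^2)$ if $z$ is an arbitrary random vector plus independent $N(0,\varsigma^2I)$ noise.

Our estimator starts from a simple observation. For every $g\in\mathcal G_{2,1}$, there is a probability vector $\gamma\in\mathbb R^d$ such that
$$
|g(x)-g(x')|\le B\sum_{r=1}^d\gamma_r|x_r-x'_r|\qquad\text{for all }x,x'.\tag{2}
$$
Indeed, one can take any $\gamma$ that dominates the column norms of $\Theta^0$. Inequality (2) is linear in $\gamma$ and does not involve the other layers. We therefore search for weights that satisfy a noisy version of it.

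The tuning parameter is an integer $k\ge3$. Set
$$
N:=\lfloor n/3\rfloor,\qquad \theta:=\kappa k^2,\qquad \tau:=\theta e^{8\theta^2},\qquad q:=k^3 .
$$
Let $\rho(t):=e^t$ for $t\le8\theta^2$, and continue $\rho$ along its tangent for $t>8\theta^2$.

**Step 1 (weights).** For $i\le N$, let $D_i:=(y_{2i-1}-y_{2i})/B$ and $\Delta_i:=x_{2i-1}-x_{2i}$. Define the convex functions
$$
L_i(\beta):=\rho\Bigl(\theta\Bigl(D_i-\sum_{r=1}^d\beta_r\min\{|\Delta_{ir}|,\tau\}\Bigr)\Bigr).
$$
Start from the uniform probability vector $\beta^1$, and compute the probability vectors
$$
\beta^{i+1}_r\propto\beta^i_r\exp\bigl(-\alpha\,\partial_rL_i(\beta^i)\bigr),\qquad \alpha:=\tau^{-2}\sqrt{2\log(2d)/N}.
$$
Set $\widehat\beta:=(\beta^1+\dots+\beta^N)/N$.

**Step 2 (selection).** Draw $r_1,\dots,r_q$ independently from $\widehat\beta$, and set $\xi(x):=(x_{r_1},\dots,x_{r_q})/\sqrt q$.

**Step 3 (averaging).** Partition $[-\theta,\theta)^q$ into cubes of side $k^{-3}$, and treat the complement as one more cell. Let $\widehat g(x)$ be the average of those responses $y_{2N+1},\dots,y_{3N}$ for which $\xi(x_i)$ lies in the same cell as $\xi(x)$. The empty average is zero.

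The three steps need $O(nd)$ operations, counting elementary functions and uniform random numbers at unit cost. To see this, note that a repeated index in Step 3 needs to be processed only once, and that there are fewer than $N$ cells under the conditions below.

The building blocks are familiar. Step 1 is the exponentiated-gradient method (Kivinen and Warmuth, 1997). Learning feature weights or distances from pairs of samples goes back to Kira and Rendell (1992) and Xing et al. (2002). Step 2 is Maurey's sampling argument (Pisier, 1981). The insight that rare, large responses reveal the relevant directions of a homogeneous network is due to Chen et al. (2021) and was developed further by Diakonikolas et al. (2025). Our new ingredient is that every approximate minimizer of the single convex objective above captures these directions simultaneously.

## III. Computational Prediction Guarantees

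Our main result is an oracle inequality for the estimator $\widehat g$.

**Theorem 1 (Oracle Inequality in Linear Time).** *If $n\ge e^{34\kappa^2k^4}\log(2d)$, then*
$$
\bigl(E\|\widehat g-g_*\|^2\bigr)^{1/2}\le\inf\Bigl\{\|g-g_*\|:\ g\in\mathcal G_{2,1},\ \sup_x|g(x)-g_*(x)|\le B\Bigr\}+\frac{cB}{\sqrt k}.
$$

The infimum runs over all depths, widths, and activations at once, and it includes the connection-sparse networks. The data-generating function may deviate from a network in an arbitrary bounded way. If there is no deviation, we obtain the following.

**Corollary 1 (Parametric Setting).** *Let $g_*\in\mathcal G_{2,1}$ and $\epsilon\in(0,B]$. For a suitable $k$ of order $(B/\epsilon)^2$,*
$$
n\ge\exp\bigl(c\kappa^2(B/\epsilon)^8\bigr)\log(2d)\qquad\text{implies}\qquad E\|\widehat g-g_*\|^2\le\epsilon^2 .
$$
*In particular, for fixed $B$ and $\kappa$ and the largest admissible $k$, the estimator is uniformly consistent over $\mathcal G_{2,1}$ whenever $\log(2d)/n\to0$.*

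The condition $\log(2d)/n\to0$ is the one that the lasso needs for $\ell_1$-bounded linear regression. As for the lasso's slow rate, no restricted-eigenvalue condition is involved. The running time is proportional to the time needed to read the data. The cost of efficiency is the dependence on $B/\epsilon$, which is polynomial for the global optima in Lederer (2022). Section IV shows that an exponential cost is inherent in the statistical-query model.

The first two steps are also of separate interest, because they reduce the original problem to $k^3$ inputs. Define the importance of input $r$ for $g$ as $\mu_r(g):=\|g-E[g(x)\mid x_j,\ j\ne r]\|$.

**Proposition 1 (Screening).** *Under the condition of Theorem 1, let $g\in\mathcal G_{2,1}$ satisfy $\sup_x|g(x)-g_*(x)|\le B$. There is a random matrix $V\in\mathbb R^{d\times q}$ such that*
$$
E\|g-g(V\xi(\cdot))\|^2\le cB^2/k .
$$
*For every $\mu>0$, the set $\{r_1,\dots,r_q\}$ contains all inputs with $\mu_r(g)\ge\mu$ with probability at least $1-cB^2/(k\mu^2)$.*

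Thus, the selected inputs support an accurate network that differs from $g$ only in its first layer. The proposition also gives information about networks with biases. Deleting the biases of a ReLU network changes its output by a bounded amount. With $B$ enlarged accordingly, the method finds all inputs that remain important after the deletion.

The same approach applies when the first layer is sparse only in its spectrum. Let $\mathcal S_p$ be the class of networks such that the singular values of $\Theta^0$ have $\ell_p$-norm at most one, the other inner matrices have operator norm at most one, and $\Theta^l$ has operator norm at most $B$.

**Theorem 2 (Spectral Sparsity).** *Let $p\in[1,2)$, $A=I$, and $n\ge e^{34\kappa^2k^4}d^2$. There is an estimator $\widetilde g$, computable with $O(n)$ eigendecompositions of $d\times d$ matrices and $O(nd^3)$ further operations, such that*
$$
\bigl(E\|\widetilde g-g_*\|^2\bigr)^{1/2}\le\inf\Bigl\{\|g-g_*\|:\ g\in\mathcal S_p,\ \sup_x|g(x)-g_*(x)|\le B\Bigr\}+cB\,k^{-(2-p)/(2p)} .
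$$

A network with Lipschitz constant $L$ whose first layer has rank $K$ belongs to $\mathcal S_1$ with $B=KL$, since everything after the projection onto the relevant subspace can be absorbed into one activation. Theorem 2 therefore extends the tractability results of Chen et al. (2021) and Diakonikolas et al. (2025) for homogeneous networks to unbounded rank and to non-Gaussian inputs.

## IV. Limits of Tractability

We now ask which features of Theorems 1 and 2 are necessary. We use the statistical-query model (Kearns, 1998). An algorithm adaptively chooses functions $\psi(x,y)\in[-1,1]$, and an oracle returns $E\psi(x,y)$ up to an error of at most $\delta$, the *tolerance*. Answering such a query from data takes about $\delta^{-2}$ samples. The model covers moment methods and gradient methods with inexact gradients, for any loss function.

**Theorem 3 (Lower Bounds).** *There are numerical constants $c$ and $s_0$ such that the following holds for all even $s\ge s_0$, all $d\ge16s^2$, and standard Gaussian noise. In each setting below, and for every possibly randomized algorithm with at most $d^{s/8}$ queries of tolerance $\delta$, there are a target $g_*$ and an oracle such that the output has distance more than $1/40$ from $g_*$ with probability at least $1/2$.*

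| | Inputs | Targets | $B$ | $\delta$ |
|---|---|---|---|---|
| (a) | $N(0,I)$ | ReLU networks in $\mathcal G_F$ | $cs^3$ | $4d^{-s/32}$ |
| (b) | $N(0,I)$ | ReLU networks in $\mathcal G_1$ | $cs^7$ | $e^{-s/2000}$ |
| (c) | uniform on $\{\pm1\}^d$ | ReLU networks in $\mathcal G_1$ | $cs^4$ | $4d^{-s/32}$ |
| (d) | $N(0,I)$ | as in $\mathcal G_1$, with homogeneity weakened to $f^j(0)=0$ | $s^2$ | $4d^{-s/32}$ |

*All targets have at most three hidden layers.*

Part (a) separates sparsity from weight decay. Since $s$ is arbitrary, no algorithm learns $\mathcal G_F$ with both the number of queries and $1/\delta$ bounded by $C(B,\epsilon)\,d^{O(1)}$, whatever the function $C$. The obstacle is computational, because polynomially many samples suffice statistically (Golowich et al., 2018). Since $\mathcal G_F\subset\mathcal S_2$, the range $p<2$ in Theorem 2 cannot be enlarged in this model. The mechanism is that weight decay permits averages of arbitrarily many nodes at bounded cost. Such an average is nearly constant and acts as a bias.

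Part (b) lies within the setting of Theorem 1. It shows that an algorithm with $d^{O(1)}$ queries needs precision $\exp(-\Omega(B^{1/7}))$. Parts (c) and (d) show that neither the tail condition in (1) nor homogeneity can simply be dropped.

Part (c) is the classical parity bound (Blum et al., 1994), included for completeness. The other parts use periodic functions of sums of inputs, in the spirit of Song et al. (2017).

## V. Discussion

We have shown that the networks of sparse deep learning can be learned in linear time from logarithmically many samples. Table I compares this guarantee with the closest earlier ones.

| Reference | Samples in $d$ | Time in $d$ | Unbounded width and rank | Inputs |
|---|---|---|---|---|
| Lederer (2022) | polylogarithmic | no algorithm | width enters the bounds | general |
| Chen et al. (2021) | linear | nearly quadratic | no | $N(0,I)$ |
| Diakonikolas et al. (2025) | polynomial | polynomial | rank must be bounded | $N(0,I)$ |
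| Theorem 1 | $\log d$ | $d\log d$ | yes | condition (1) |

*Table I. Guarantees at fixed norm and accuracy. The two middle rows do not assume sparsity in the coordinates; their direct counterpart is Theorem 2.*

Our proofs use sparsity only in the first layer. From the other layers, they need only homogeneity and a Lipschitz bound. Convolutions, skip connections, and max-pooling after the first layer are therefore covered, as long as that part of the network is $B$-Lipschitz and has no biases.

The theory has four limitations. First, the constants are far too large for practical use, and the exponents $8$ in Corollary 1 and $1/7$ in Theorem 3(b) do not match. Second, the estimator is a local average on selected inputs; we do not compute the global optima studied in Lederer (2022). Third, we treat a single output, and the oracle inequality compares only with networks at bounded distance from $g_*$. Fourth, the lower bounds apply to statistical-query algorithms rather than to all algorithms.

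## Appendix

The Appendix contains four auxiliary results, followed by the proofs of the main statements.

In Sections A–F, we divide all responses by $B$ and thus assume $B=1$. We fix a network $g$ in $\mathcal G_{2,1}$ or $\mathcal S_p$ with $\sup|g-g_*|\le1$. Then
$$
g(x)=f(z):=F(Wz),\qquad W:=\Theta^0A,
$$
where $F$ is $1$-Lipschitz and nonnegative homogeneous.

For $g\in\mathcal G_{2,1}$, the matrix $W=\sum_r\Theta^0_{\bullet r}a_r^\top$ has nuclear norm at most one, and we set $p:=1$. In both cases, the singular values $w_1\ge w_2\ge\cdots$ of $W$ satisfy $\sum_jw_j^p\le1$. Hence, $|||W|||_F\le1$, and the best rank-$k$ approximation $W_k$ satisfies
$$
|||W-W_k|||_F\le w_{k+1}^{(2-p)/2}\le k^{-(2-p)/(2p)}=:\delta_k .\tag{3}
$$
Note that $\theta\ge9$. For $M\succeq0$, we write $\|h\|_M:=(h^\top Mh)^{1/2}$. Primes on random quantities denote independent copies.

### A. Lipschitz Property

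The key lemma turns an inequality that holds with high probability, and with a large slack, into one that holds everywhere with a small slack.

**Lemma 1 (Lipschitz Property).** *Let $M\succeq0$ satisfy $\operatorname{trace}M\le1$ and*
$$
P\bigl\{f(z)-f(z')\ge\|z-z'\|_M+6\bigr\}\le e^{-\theta/2}.\tag{4}
$$
*Then, for all $h_1,h_2\in\mathbb R^{d'}$,*
$$
|f(h_1)-f(h_2)|\le\|h_1-h_2\|_M+40\sqrt{\kappa/\theta}\,\bigl(\|h_1\|_2^2+\|h_2\|_2^2\bigr)^{1/2}.
$$

*Proof.* Both sides are nonnegative homogeneous in $(h_1,h_2)$, so we may assume that $\|h_1\|_2^2+\|h_2\|_2^2=\theta/(8\kappa)$.

Let $\mathcal E$ be the set of pairs described in (4), and let $Q$ be the law of $(z+h_1,z'+h_2)$. By (1), the divergence of $Q$ from the law $P$ of $(z,z')$ is at most $\theta/8$. Data processing gives $Q(\mathcal E)\log(1/P(\mathcal E))\le\theta/8+\log2$. Therefore,
$$
Q(\mathcal E)\le\frac14+\frac{2\log2}{\theta}<\frac12 .
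$$

The variable $R:=\|Wz\|_2+\|Wz'\|_2+\|z\|_M+\|z'\|_M$ has mean at most $4$, so that $P\{R>8\}\le1/2$. Consequently, there is an outcome with $R\le8$ and $(z+h_1,z'+h_2)\notin\mathcal E$. For this outcome,
$$
\begin{aligned}
f(h_1)-f(h_2)&\le f(z+h_1)-f(z'+h_2)+\|Wz\|_2+\|Wz'\|_2\\
&\le\|h_1-h_2\|_M+6+R\ \le\ \|h_1-h_2\|_M+14 .
\end{aligned}
$$
Since $14\le40/\sqrt8$ and the roles of $h_1$ and $h_2$ can be exchanged, the claim follows. ∎

### B. Dimension Reduction

Lemma 1 is not directly useful at typical inputs, whose norms are of order $\sqrt{d'}$. Inequality (3) allows us to replace these inputs by vectors whose norms are of order $\sqrt k$. This is the step that fails for weight decay.

**Lemma 2 (Dimension Reduction).** *Under the conditions of Lemma 1, every orthogonal projection $\Pi$ satisfies*
$$
\bigl(E(f(z)-f(\Pi z))^2\bigr)^{1/2}\le2\delta_k+\frac{70}{\sqrt k}+\sup_{\Pi'}\sqrt{\operatorname{trace}(\Pi'M)},
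$$
*where $\Pi'$ runs over the orthogonal projections of rank at most $k$ with $\Pi\Pi'=0$. Without condition (4), the left-hand side is still at most one.*

*Proof.* Let $\Pi_1$ and $\Pi_2$ project onto the row spaces of $W_k\Pi$ and $W_k(I-\Pi)$, respectively. Both have rank at most $k$, and their ranges lie in the range and the kernel of $\Pi$, respectively. It follows that
$$
W_k\Pi_1=W_k\Pi,\qquad W_k\Pi_2=W_k(I-\Pi),
$$
and that $I-\Pi_1-\Pi_2$ and $\Pi-\Pi_1$ are orthogonal projections.

Set $h_1:=(\Pi_1+\Pi_2)z$ and $h_2:=\Pi_1z$. Then
$$
\begin{aligned}
|f(z)-f(h_1)|&\le\|(W-W_k)(I-\Pi_1-\Pi_2)z\|_2,\\
|f(\Pi z)-f(h_2)|&\le\|(W-W_k)(\Pi-\Pi_1)z\|_2 .
\end{aligned}
$$
By (1) and (3), both right-hand sides have $L_2$-norm at most $\delta_k$. Moreover,
$$
E\|h_1-h_2\|_M^2\le\operatorname{trace}(\Pi_2M),\qquad E\bigl(\|h_1\|_2^2+\|h_2\|_2^2\bigr)\le3k .
$$
The first claim now follows from Lemma 1, Minkowski's inequality, and $40\sqrt{3k\kappa/\theta}\le70/\sqrt k$. The second claim follows from $E\|W(I-\Pi)z\|_2^2\le1$. ∎

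### C. Removing the Noise

The loss in Step 1 is exponential because the noise then contributes the same factor to an upper and a lower bound. For a measurable function $m=m(x,x')\ge0$, define
$$
\mathcal L(m):=E\rho\bigl(\theta(y-y'-m)\bigr),\qquad \operatorname{viol}(m):=P\{g(x)-g(x')\ge m+5\},
$$
and let $Z:=Ee^{\theta(u-u')}\ge1$.

**Lemma 3 (Violation Probability).** *It holds that*
$$
\tfrac12e^{3\theta}Z\operatorname{viol}(m)\le\mathcal L(m)\le e^{2\theta}Z+\tau E\bigl(g(x)-g(x')-m\bigr)_+ .
$$
*In particular, if a data-dependent function $\widehat m$ satisfies*
$$
E\mathcal L(\widehat m)\le e^{2\theta}Z+1,\tag{5}
$$
*then $\operatorname{viol}(\widehat m)\le e^{-\theta/2}$ with probability at least $1-4e^{-\theta/2}$.*

*Proof.* Let $v:=u-u'$. Then $Ee^{tv}\le e^{t^2}$, and $y-y'$ differs from $g(x)-g(x')+v$ by at most $2$. The function $t\mapsto\rho(\theta t)$ is nonnegative, nondecreasing, $\tau$-Lipschitz, and bounded by $e^{\theta t}$. These facts give the upper bound.

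Since $v$ is independent of $(x,x')$, we also have $\mathcal L(m)\ge\operatorname{viol}(m)\,E\rho(\theta(3+v))$. Next,
$$
E\bigl[e^{\theta v}\,\mathbf 1\{\theta(3+v)>8\theta^2\}\bigr]\le e^{3\theta-8\theta^2}Ee^{2\theta v}\le e^{3\theta-4\theta^2}\le Z/2 .
$$
Hence, $E\rho(\theta(3+v))\ge e^{3\theta}Z/2$, which gives the lower bound.

Under (5), the lower bound yields $E\operatorname{viol}(\widehat m)\le4e^{-\theta}$. Markov's inequality completes the proof. ∎

### D. Local Averaging

The last auxiliary result is a standard bound for partitioning estimators.

**Lemma 4 (Local Averaging).** *Let $\xi$ be a fixed linear map of $x$ into at most $k^3$ dimensions with $E\|\xi(x)\|_2^2\le1$, let $G$ be $k$-Lipschitz, and let $N\ge e^{32\theta^2}$. Then Step 3 yields*
$$
\bigl(E\|\widehat g-g_*\|^2\bigr)^{1/2}\le\|g-g_*\|+\|g-G\circ\xi\|+c/\sqrt k .
$$

*Proof.* The number of cells is $H\le(2\theta k^3)^{k^3}+1\le e^{4\theta^2}$. Condition (1) and Minkowski's inequality give $Eg(x)^4\le E\|Wz\|_2^4\le\kappa$, and therefore $Ey^4\le c\kappa$.

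Let $\bar g$ be the conditional mean of $y$ given the cell. It is the best cellwise-constant approximation of $g_*$. We compare it with the function that equals the value of $G$ at the center on each cube and zero on the outer cell. On the cubes, this function differs from $G\circ\xi$ by at most $k\cdot k^{3/2}\cdot k^{-3}=k^{-1/2}$. The outer cell has probability at most $\theta^{-2}$, so its contribution to $Eg(x)^2$ is at most $\sqrt\kappa/\theta\le1/k$. Hence,
$$
\|\bar g-g_*\|\le\|g-g_*\|+\|g-G\circ\xi\|+2/\sqrt k .
$$

Now consider a cell $C$ with probability $p_C>0$ that contains $n_C$ of the $N$ samples. The binomial distribution satisfies
$$
E\frac{\mathbf 1\{n_C>0\}}{n_C}\le\min\Bigl\{1,\frac2{Np_C}\Bigr\},\qquad P\{n_C=0\}\le\min\Bigl\{1,\frac1{Np_C}\Bigr\}.
$$
In the mean squared error on $C$, the first quantity multiplies $\operatorname{Var}(y\mid C)$, and the second multiplies $(E[y\mid C])^2$. Using $\min\{p_C,2/N\}\le\sqrt{2p_C/N}$ and the inequalities of Cauchy–Schwarz and Jensen, we find
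$$
E\|\widehat g-\bar g\|^2\le\sum_C\min\{p_C,2/N\}\,E[y^2\mid C]\le\sqrt{2H\,Ey^4/N}\le c\sqrt\kappa\,e^{-14\theta^2}\le c/k .
$$
The triangle inequality completes the proof. ∎

### E. Proofs of Proposition 1, Theorem 1, and Corollary 1

*Proof of Proposition 1.* We first analyze Step 1. For a probability vector $\beta$, let
$$
m_\beta(x,x'):=\sum_r\beta_r\min\{|x_r-x'_r|,\tau\}.
$$
Take $\gamma$ from (2). Since $(|t|-\tau)_+\le t^2/(4\tau)$ and $E(x_r-x_r')^2\le2$, Lemma 3 gives
$$
\mathcal L(m_\gamma)\le e^{2\theta}Z+\tau\sum_r\gamma_rE(|x_r-x'_r|-\tau)_+\le e^{2\theta}Z+\tfrac12 .
$$

The gradients of the $L_i$ have entries of modulus at most $\tau^2$. Convexity and the regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) yield
$$
\sum_{i=1}^N\bigl(L_i(\beta^i)-L_i(\gamma)\bigr)\le\sum_{i=1}^N\langle\nabla L_i(\beta^i),\beta^i-\gamma\rangle\le\frac{\log d}{\alpha}+\frac{\alpha N\tau^4}2\le\tau^2\sqrt{2N\log(2d)} .
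$$
The right-hand side is at most $N/2$, because $N\ge e^{33\theta^2}\log(2d)\ge8\tau^4\log(2d)$. The vector $\beta^i$ is independent of the $i$th pair of samples, so that $EL_i(\beta^i)=E\mathcal L(m_{\beta^i})$. By Jensen's inequality, $m_{\widehat\beta}$ therefore satisfies (5).

Set $M:=\sum_r\widehat\beta_ra_ra_r^\top$. Then $\operatorname{trace}M\le1$, and $m_{\widehat\beta}(x,x')\le\|z-z'\|_M$ by Cauchy–Schwarz. By Lemma 3, condition (4) holds with probability at least $1-4e^{-\theta/2}$.

We now analyze Step 2. Write $\xi(x)=\widetilde Az$, and set
$$
\widetilde M:=\widetilde A^\top\widetilde A=\frac1q\sum_{j=1}^qa_{r_j}a_{r_j}^\top .
$$
Given $\widehat\beta$, this is an average of $q$ independent matrices with mean $M$ and Frobenius norm at most one. Thus, $E|||M-\widetilde M|||_F\le q^{-1/2}=k^{-3/2}$.

Let $\Pi$ project onto the eigenspaces of $\widetilde M$ with eigenvalues larger than $k^{-2}$. Every projection $\Pi'$ as in Lemma 2 satisfies
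$$
\operatorname{trace}(\Pi'M)\le k\cdot k^{-2}+\sqrt k\,|||M-\widetilde M|||_F ,
$$
and the right-hand side has mean at most $2/k$. We apply Lemma 2 with $\delta_k=k^{-1/2}$, using its first claim when (4) holds and its second claim otherwise. For a new input $z$, this gives
$$
E\bigl(f(z)-f(\Pi z)\bigr)^2\le\frac{2\cdot72^2+4}{k}+4e^{-\theta/2}\le\frac ck .\tag{6}
$$

Finally, let $K:=\widetilde M^+\Pi\widetilde A^\top$, where $\widetilde M^+$ is the pseudoinverse. Then $K\xi(x)=\Pi z$, so that (6) is the first claim with $V:=AK$. If an input with $\mu_r(g)\ge\mu$ is not selected, then $\|g-g(V\xi(\cdot))\|\ge\mu$. Markov's inequality gives the second claim. ∎

*Proof of Theorem 1.* Since $KK^\top=\widetilde M^+\Pi$, the operator norm of $K$ is at most $k$. Hence, $G(\cdot):=F(WK\,\cdot)$ is $k$-Lipschitz, and $G(\xi(x))=f(\Pi z)$. Also, $E\|\xi(x)\|_2^2\le1$ for every choice of indices.

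Apply Lemma 4 conditionally on Steps 1 and 2, and then use (6) and Minkowski's inequality. This gives the bound $\|g-g_*\|+c/\sqrt k$. The estimator does not depend on $g$, so we can take the infimum. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $g=g_*$ and $k=\max\{3,\lceil(cB/\epsilon)^2\rceil\}$. If $\log(2d)/n\to0$, the largest admissible $k$ tends to infinity. ∎

### F. Proof of Theorem 2

*Proof.* We replace the simplex by $\mathcal K:=\{M\succeq0:\operatorname{trace}M\le1\}$ and use
$$
m_M(x,x'):=\sqrt{1+\|x-x'\|_M^2},\qquad L_i(M):=\rho\bigl(\theta(D_i-m_M(x_{2i-1},x_{2i}))\bigr).
$$
These losses are convex in $M$, because $m_M$ is concave in $M$ and $\rho$ is convex and nondecreasing. Their gradients have Frobenius norm at most $\tau\|\Delta_i\|_2^2/2$. By (1), $E\|\Delta_i\|_2^4\le16\kappa d^2$, so the gradients have second moments at most $\Gamma^2:=4\kappa\tau^2d^2$.

The matrix $M_*:=W^\top W$ lies in $\mathcal K$ and satisfies $g(x)-g(x')\le m_{M_*}(x,x')$. Lemma 3 gives $\mathcal L(m_{M_*})\le e^{2\theta}Z$.

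Start from $M^1:=0$, and let $M^{i+1}$ be the Frobenius projection of $M^i-\alpha\nabla L_i(M^i)$ onto $\mathcal K$, where now $\alpha:=1/(\Gamma\sqrt N)$. Each projection needs one eigendecomposition. Since projections are nonexpansive,
$$
E|||M^{i+1}-M_*|||_F^2\le E|||M^i-M_*|||_F^2-2\alpha\bigl(E\mathcal L(m_{M^i})-\mathcal L(m_{M_*})\bigr)+\alpha^2\Gamma^2 .
$$
Summing over $i$ and using $|||M_*|||_F\le1$, we find that the average $M$ of $M^1,\dots,M^N$ satisfies
$$
E\mathcal L(m_M)\le\mathcal L(m_{M_*})+\Gamma/\sqrt N\le e^{2\theta}Z+1 .
$$
Since $m_M\le1+\|x-x'\|_M$, Lemma 3 shows that (4) holds with probability at least $1-4e^{-\theta/2}$.

Let the columns of $O$ be the $\min\{d,k^2\}$ leading orthonormal eigenvectors of $M$. Set $\Pi:=OO^\top$ and $\xi(x):=O^\top x/k$, and let $\widetilde g$ be the result of Step 3 for this $\xi$. The remaining eigenvalues of $M$ are at most $k^{-2}$, so the supremum in Lemma 2 is at most $k^{-1/2}\le\delta_k$. As in (6), it follows that $E(f(z)-f(\Pi z))^2\le c\delta_k^2$. Lemma 4 with the $k$-Lipschitz function $G(\cdot):=F(kWO\,\cdot)$ completes the proof. ∎

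### G. Proof of Theorem 3

*Proof.* We first derive a general bound with the usual pairwise-correlation argument (Szörényi, 2009; Feldman et al., 2017). We then construct the networks.

*Step 1: index sets.* By Bertrand's postulate, there is a prime $p_0\in(d/(4s),d/(2s)]$. It satisfies $p_0>\sqrt d\ge s$. Identify $\{1,\dots,s\}\times\mathbb F_{p_0}$ with a subset of the first $\lfloor d/2\rfloor$ coordinates. The graphs of the polynomials of degree less than $s/2$ form a family $\mathcal J$ of $s$-element sets with
$$
|\mathcal J|=p_0^{s/2}\ge d^{s/4},\qquad |J\setminus J'|\ge s/2\quad\text{for }J\ne J'.
$$
Let $\bar x$ denote the last $\lceil d/2\rceil$ coordinates of $x$.

*Step 2: a general bound.* Let $\Lambda(t)\in[0,1/2]$ be the distance from $t$ to the nearest integer. Let $U$ be the uniform distribution on $\mathbb R/\mathbb Z$ or on its subgroup $\{0,1/2\}$, and let $\|\cdot\|_1$ denote the total-variation norm of signed measures.

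Suppose that $\zeta\in[d^{-s/16},1/48]$ and that there is an event $\mathcal A$, determined by $\bar x$, with $P(\mathcal A^c)\le\zeta$, on which the targets have the form
$$
g_J(x)=\nu\Lambda(\omega_J),\qquad \omega_J:=\sum_{r\in J}\omega_r .\tag{7}
$$
Here, $\nu\in[1/2,2]$ is a function of $\bar x$, each $\omega_r$ is a function of $(x_r,\bar x)$ with values in the group, and
$$
\|\operatorname{law}(\omega_r\mid\bar x)-U\|_1\le\eta\quad\text{on }\mathcal A,\qquad\text{where }\eta^{s/2}\le\zeta .
$$
We show that the conclusion of the theorem then holds for every tolerance $\delta\ge4\sqrt\zeta$.

Probability measures on the group satisfy $(\lambda_1-U)*(\lambda_2-U)=\lambda_1*\lambda_2-U$, and the norm $\|\cdot\|_1$ is submultiplicative under convolution. The coordinates of $x$ are independent in all four settings. Therefore, for $J\ne J'$,
$$
\|\operatorname{law}(\omega_J\mid\bar x,x_{J'})-U\|_1\le\zeta\qquad\text{on }\mathcal A.\tag{8}
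$$
For $\Omega\sim U$, the variance of $\Lambda(\Omega)$ is at least $1/48$. Hence, (8) implies
$$
\|g_J-g_{J'}\|^2\ge\frac{1-\zeta}4\Bigl(\frac1{48}-\frac\zeta4\Bigr)>\frac1{400}.\tag{9}
$$

Let $P_J$ be the law of $(x,y)$ for the target $g_J$. Let $\widetilde P_J$ be the law for $y=\mathbf 1_{\mathcal A}\,g_J(x)+u$, and let $P_0$ be the law for $y=\mathbf 1_{\mathcal A}\,\nu\Lambda(\Omega)+u$ with an independent $\Omega\sim U$. Set $R_J:=d\widetilde P_J/dP_0-1$.

Write $\varphi$ for the standard Gaussian density and $\bar\varphi(y):=E_\Omega\varphi(y-\nu\Lambda(\Omega))$. Then $E_{P_0}R_JR_{J'}=E[\mathbf 1_{\mathcal A}\,\chi(\omega_J,\omega_{J'})]$, where
$$
\chi(t,t'):=\int\frac{\varphi(y-\nu\Lambda(t))\,\varphi(y-\nu\Lambda(t'))}{\bar\varphi(y)}\,dy-1 .
$$
This kernel satisfies $\int\chi(t,t')\,dU(t)=0$. It also satisfies $|\chi|\le2$: all means lie in $[0,1]$ and $\int\varphi(y-a)^2/\varphi(y-b)\,dy=e^{(a-b)^2}$, so the inequalities of Jensen and Cauchy–Schwarz bound the integral by $e$. With (8), we obtain
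$$
E_{P_0}R_J^2\le2,\qquad |E_{P_0}R_JR_{J'}|\le2\zeta\quad\text{for }J\ne J'.
$$

Fix a query $\psi$, and suppose that $|E_{P_J}\psi-E_{P_0}\psi|>4\sqrt\zeta$ for exactly $T$ sets $J$. Replacing $P_J$ by $\widetilde P_J$ changes the expectation by at most $2\zeta$. Each of these sets therefore has $|E_{P_0}\psi R_J|>2\sqrt\zeta$. Summing with suitable signs and using Cauchy–Schwarz gives
$$
4\zeta T^2\le E_{P_0}\Bigl(\sum\pm R_J\Bigr)^2\le2T+2\zeta T^2,\qquad\text{so that}\qquad T\le1/\zeta .
$$

Let the oracle answer $E_{P_0}\psi$ whenever that answer is valid, and the true expectation otherwise. Fix the algorithm's internal randomness. For all but $d^{s/8}/\zeta\le d^{3s/16}$ sets $J$, the algorithm receives only the answers $E_{P_0}\psi$ and thus returns one and the same function. By (9), this function is within $1/40$ of at most one target. Since $d^{3s/16}+1\le|\mathcal J|/2$, the algorithm fails for at least half of the sets. Averaging over the internal randomness gives the claim.

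*Step 3: parts (a) and (b).* Let $\eta\in(0,1/2]$ and $d_0\le\lceil d/2\rceil$, and set
$$
\nu:=\frac{\sqrt{2\pi}}{d_0}\sum_{r>d-d_0}(x_r)_+,\qquad \mathcal A:=\{|\nu-1|\le\eta/4\}.
$$
The variable $\nu$ has mean one and is $\sqrt{2\pi/d_0}$-Lipschitz in $x$. Gaussian concentration gives
$$
P(\mathcal A^c)\le2\exp\bigl(-d_0\eta^2/(64\pi)\bigr).\tag{10}
$$

Choose a symmetric, unimodal step density $\varphi_0$ with finitely many steps such that $\varphi_0\le1/2$ and $\|\varphi_0-\varphi\|_1\le\eta/2$. Its distribution function has the form $\Psi(t)=\sum_jb_j(t-t_j)_+$ with $b_j\neq0$. Since $\varphi_0$ is a mixture of centered uniform densities, $\sum_j|b_j|=2\varphi_0(0)\le1$ and $\sum_j|b_jt_j|=1$.

Set $\omega_r:=\Psi(x_r/\nu)$. On $\mathcal A$, Pinsker's inequality gives
$$
\|N(0,\nu^{-2})-N(0,1)\|_1\le\sqrt{\nu^2-1-2\log\nu}\le2|\nu-1|\le\eta/2 .
$$
The map $\Psi$ sends the density $\varphi_0$ to the uniform distribution on $[0,1]$. Hence, $\|\operatorname{law}(\omega_r\mid\bar x)-U\|_1\le\eta$ on $\mathcal A$.

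It remains to realize (7) as a ReLU network. On $\mathcal A$, the variable $w:=\sum_{r\in J}\sum_jb_j(x_r-t_j\nu)_+$ equals $\nu\sum_{r\in J}\Psi(x_r/\nu)\in[0,s\nu]$. Therefore,
$$
\nu\Lambda(\omega_J)=(w)_++2\sum_{i=1}^{2s-1}(-1)^i(w-i\nu/2)_+ .\tag{11}
$$
We define $g_J$ on all of $\mathbb R^d$ by the right-hand side. With $v_j:=\sqrt{|b_j|/(1+|t_j|)}$, it is computed by the following layers.

1. The first layer has the nodes $(\pm x_r)_+$ for $r\in J$ and $(x_r/\sqrt{d_0})_+$ for $r>d-d_0$. Its squared Frobenius norm is $2s+1$.
2. The second layer has the node $(\nu)_+$ and the nodes $(v_j(x_r-t_j\nu))_+$ for $r\in J$ and all $j$. Its squared Frobenius norm is $2\pi+s\sum_jv_j^2(2+2\pi t_j^2)\le2\pi+4\pi s$.
3. The third layer has the $2s$ nodes in (11). The coefficient vector of $w$ has squared norm $s\sum_jb_j^2/v_j^2\le2s$, so the squared Frobenius norm is at most $2s(2s+s^2)$.
4. The output layer has squared norm at most $8s$.

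The product of the four Frobenius norms is at most $cs^3$. By homogeneity, we can move this factor into the output layer.

For (a), take $d_0:=\lceil d/2\rceil$, $\eta:=d^{-1/8}$, and $\zeta:=d^{-s/16}$. The bound (10) is at most $\zeta$ for large enough $s_0$, because $d_0\eta^2\ge d^{3/4}/2$ and $s\le\sqrt d/4$.

For (b), take $d_0:=s$, $\eta:=1/2$, and $\zeta:=2e^{-s/(256\pi)}$. For large enough $s_0$, the conditions of Step 2 hold, and $4\sqrt\zeta\le e^{-s/2000}$. The number of steps of $\varphi_0$ is now a numerical constant, so each of the four matrices has $O(s^2)$ nonzero entries. By Cauchy–Schwarz, the product of their $\ell_1$-norms is at most $cs^7$.

*Step 4: parts (c) and (d).* In both parts, let $\mathcal A$ be the sure event, $\eta:=0$, and $\zeta:=d^{-s/16}$.

For (c), take $\omega_r:=(x_r)_+/2$, which is uniform on $\{0,1/2\}$, and $\nu:=(x_d)_++(-x_d)_+=1$. Formula (11) with $w:=\sum_{r\in J}(x_r)_+/2$ is a ReLU network whose three matrices have $\ell_1$-norms of order $s$, $s^2$, and $s$. After rescaling, it lies in $\mathcal G_1$ with $B=cs^4$.

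For (d), take $\nu:=1$ and $\omega_r:=\Phi(x_r)$, where $\Phi$ is the standard Gaussian distribution function. The coordinatewise activations
$$
f^1(t):=\frac{\Phi(st)-1/2}{s},\qquad f^2(t):=\frac{\Lambda(s^2t)}{s^2}
$$
are $1$-Lipschitz and vanish at zero. Since $s$ is even,
$$
\Lambda(\omega_J)=s^2f^2\Bigl(\frac1s\sum_{r\in J}f^1(x_r/s)\Bigr).
$$
Both inner matrices have $\ell_1$-norm one, and the output weight is $s^2$. ∎
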